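\documentclass[conference,onecolumn]{IEEEtran}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\usepackage{amsmath}
\usepackage{amssymb}

\begin{document}
\title{On the Worst-Case Gap to Capacity for Interference-Oblivious Less Noisy Broadcast Interference Channels with Strong Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider discrete memoryless broadcast interference channels (DM-BICs) in which interference is strong and the interfered broadcast receiver is {\em interference-oblivious less noisy} than the other one. Liu and Erkip stated that superposition coding achieves the capacity region of this class. We show that it does not, and determine its worst-case loss to first order. Let $C_1$ be the capacity of the link to the interference-free broadcast receiver. Two outer bounds, valid for all finite alphabets, show that the loss in sum rate is at most $C_1/e$, and at most $C_1/(e+1)+O(\log(2+C_1))$. We then construct channels in the class, with $C_1\to\infty$, on which the loss is $C_1/(e+1)-O(C_1^{3/4})$. The first outer bound also shows that, for given rates of the other two users, every code must back off from $C_1$ by at least $1-1/e$ times as much as superposition coding does. The same channels show that this factor is the best possible.
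\end{abstract}

\section{Introduction}
Broadcast channels and interference channels each have a classical regime in which one receiver can decode everything at no cost. Superposition coding is optimal for a broadcast channel with a less noisy receiver \cite{Korner}, and joint decoding is optimal for an interference channel with strong interference \cite{Costa}. It is natural to ask whether the two strategies remain optimal when they are combined in one network, and how much is lost if they do not.

A basic network of this kind is the broadcast interference channel (BIC), which models a macro cell with a nearby femto cell. One interference profile was studied by Shang and Poor \cite{Shang}. Liu and Erkip \cite{LE,LE2} studied the profile in which a point-to-point transmitter interferes with one of two broadcast receivers. They introduced the interference-oblivious less noisy order and derived an achievable region $\mathcal{R}$ from superposition coding and joint decoding. They stated that $\mathcal{R}$ is the capacity region when this order holds and interference is strong \cite[Theorem 5]{LE}. Their converse rests on \cite[Lemma 7]{LE}, which adapts a lemma of Nair and Wang \cite{Nair}. The adaptation requires the order to be applied conditionally on other outputs of the interfered receiver. Under this conditioning the two inputs are dependent, while the order is assumed only for independent inputs.

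Multi-letter codes are known to improve on the Han--Kobayashi region \cite{NXY}, on Marton's region \cite{HLL}, and on superposition coding for three receivers with degraded message sets \cite{NY}. Those works establish strict gains on particular channels. For the class of Liu and Erkip we find the largest possible gain. Let $C_1$ be the capacity of the link to the interference-free broadcast receiver. We prove two outer bounds, each of which maps every achievable rate triple to a point of $\mathcal{R}$. The first multiplies the back-off $C_1-R_1$ by at most $e/(e-1)$. The second transfers half of $R_1$, less a logarithmic term, to the interfered receiver. A single family of channels meets both bounds to first order. As a result, the worst-case gap between the sum capacity and the sum rate of $\mathcal{R}$ is asymptotic to $C_1/(e+1)$ as $C_1\to\infty$. In particular, Theorem 5 and Lemma 7 of \cite{LE} do not hold, and $\mathcal{R}$ is not within a constant number of bits of capacity.

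Several ideas are borrowed. The constant $e/(e-1)$, the differential inequality behind it, and the comparison of sampling with and without replacement come from the correlation gap of submodular functions \cite{CCPV,ADSY}. The second outer bound uses the concavity and $\chi^2$ descriptions of the less noisy order \cite{vanDijk,MP}, together with a sampling argument in the spirit of one-shot channel simulation \cite{HJMR}. The construction uses random two-source extractors \cite{CG} and the disambiguation of a list by hashing \cite{Langberg}. Its code exploits a channel state that is constant at one receiver and varies at the other, as in blind interference alignment \cite{Jafar}.

Section II gives the model. Section III presents the outer bounds, Section IV presents the channels that attain them, and Section V concludes.

\emph{Notation}: Logarithms are to base 2 unless written $\ln$, and $[x]^+=\max\{x,0\}$. The indicator of an event is $1\{\cdot\}$.

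\section{Channel Model}
A DM-BIC has finite input alphabets $\mathcal{X}_1,\mathcal{X}_2$, finite output alphabets $\mathcal{Y}_1,\mathcal{Y}_2,\mathcal{Y}_3$, and transition probability
\begin{align*}
p(y_1|x_1)\,p(y_2|x_1,x_2)\,p(y_3|x_2).
\end{align*}
The messages $W_1,W_2,W_3$ are independent and uniform. Transmitter 1 sends $X_1^n(W_1,W_2)$, transmitter 2 sends $X_2^n(W_3)$, and receiver $j$ estimates $W_j$ from $Y_j^n$. The capacity region $\mathcal{C}$ is the closure of the set of rate triples attainable with vanishing average error probability. We write $C_1=\max I(X_1;Y_1)$ and $C_3=\max I(X_2;Y_3)$.

\begin{definition}[\cite{LE}]
We write $Y_1\prec_o Y_2$, and call receiver 2 {\em interference-oblivious less noisy} than receiver 1, if every input law $p(u,x_1)p(x_2)$ gives $I(U;Y_1)\leq I(U;Y_2)$.
\end{definition}

\begin{definition}[\cite{Costa,LE}]
Interference is {\em strong} if every input law $p(x_1)p(x_2)$ gives $I(X_2;Y_3)\leq I(X_2;Y_2|X_1)$.
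\end{definition}

By the lemma in \cite{Costa}, strong interference implies
\begin{align}
I(X_2^n;Y_3^n)\leq I(X_2^n;Y_2^n|X_1^n) \label{ceg}
\end{align}
for every $n$ and all independent $X_1^n$ and $X_2^n$.

\begin{definition}
$\mathcal{R}$ is the closure of the set of nonnegative triples with
\begin{align*}
R_1&\leq I(U;Y_1|Q)\\
R_2&\leq I(X_1;Y_2|U,X_2,Q)\\
R_3&\leq I(X_2;Y_3|Q)\\
R_2+R_3&\leq I(X_1,X_2;Y_2|U,Q)
\end{align*}
for some $p(q)p(u,x_1|q)p(x_2|q)$. The largest values of $R_1+R_2+R_3$ in $\mathcal{C}$ and in $\mathcal{R}$ are denoted by $C_\Sigma$ and $R_\Sigma$. The {\em gap} is $\Gamma=C_\Sigma-R_\Sigma$.
\end{definition}

Suppose that $Y_1\prec_o Y_2$. Then $\mathcal{R}\subseteq\mathcal{C}$, by \cite[Theorem 1]{LE} with $V_1=U_1=U$, $V_2=X_1$ and $U_2=X_2$. Adding the first and last inequalities above and using the order gives
\begin{align}
R_\Sigma\leq\max_{p(x_1)p(x_2)}I(X_1,X_2;Y_2). \label{mac}
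\end{align}

\begin{remark}
The region in \cite[Theorem 5]{LE} has no time-sharing variable. The argument for removing $Q$ in \cite[Proposition 1]{LE} places $Q$ in the auxiliaries of both transmitters, which makes them dependent. We therefore keep $Q$. The channels of Section IV exceed the region with or without it.
\end{remark}

\section{Outer Bounds under the Strong Interference Condition}
The two bounds of this section limit how far an arbitrary code can go beyond $\mathcal{R}$. Neither depends on the alphabet sizes. Throughout, let
\begin{align*}
\Delta=2\log(2+C_1)+5.
\end{align*}

\begin{theorem}
\label{backoff}
Consider a DM-BIC with $Y_1\prec_o Y_2$ and strong interference. If $(R_1,R_2,R_3)\in\mathcal{C}$, then $(R_1',R_2,R_3)\in\mathcal{R}$, where
\begin{align*}
R_1'=\Big[C_1-\frac{e}{e-1}(C_1-R_1)\Big]^+.
\end{align*}
\end{theorem}

\begin{theorem}
\label{half}
Consider a DM-BIC with $Y_1\prec_o Y_2$ and strong interference. If $(R_1,R_2,R_3)\in\mathcal{C}$, then
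\begin{align*}
\big(0,\ R_2+[R_1/2-\Delta]^+,\ R_3\big)\in\mathcal{R}.
\end{align*}
\end{theorem}

\begin{corollary}
\label{sumgap}
Every DM-BIC with $Y_1\prec_o Y_2$ and strong interference satisfies
\begin{align*}
\Gamma\leq\min\Big\{\frac{C_1}{e},\ \frac{C_1+2\Delta}{e+1},\ \frac{R_\Sigma}{e+1}\Big\}.
\end{align*}
\end{corollary}

\begin{remark}
To support a pair $(R_2,R_3)$, receiver 1 must give up some of its capacity $C_1$. By Theorem \ref{backoff}, any code gives up at least $1-1/e$ times as much as the best point of $\mathcal{R}$. In particular, $\mathcal{R}$ and $\mathcal{C}$ agree on the face $R_1=C_1$.
\end{remark}

The proofs start from a common reduction. By Fano's inequality, every point of $\mathcal{C}$ is a limit of triples
\begin{align}
R_j=\tfrac1n I(W_j;Y_j^n),\quad j=1,2,3, \label{inforates}
\end{align}
generated by codes. Since $\mathcal{R}$ is closed, it is enough to treat such triples. Fix a code, let $Q$ be uniform on $\{1,\ldots,n\}$ and independent of everything else, and put $X_j=X_{j,Q}$ and $Y_j=Y_{j,Q}$. Define
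\begin{align*}
\sigma=\tfrac1n I(X_1^n;Y_2^n|W_2).
\end{align*}
Then $n(R_2+\sigma)=I(X_1^n;Y_2^n)\leq I(X_1^n;Y_2^n|X_2^n)$. Together with (\ref{ceg}) and memorylessness, this gives
\begin{align*}
R_2+\sigma\leq I(X_1;Y_2|X_2,Q),\qquad R_3\leq I(X_2;Y_3|Q),\qquad R_2+\sigma+R_3\leq I(X_1,X_2;Y_2|Q).
\end{align*}
Taking $U$ constant, we obtain
\begin{align}
(0,\ R_2+\sigma,\ R_3)\in\mathcal{R}. \label{base}
\end{align}

\subsection{Proof of Theorem \ref{backoff}}
We give receiver 2 a random fraction of the outputs of receiver 1, pay for this side information, and optimize the fraction.

\begin{IEEEproof}[Proof of Theorem \ref{backoff}]
If $R_1'=0$, the claim follows from (\ref{base}), so assume $R_1'>0$. For $\tau\in[0,1]$, let $A\subseteq\{1,\ldots,n\}$ contain each index independently with probability $\tau$, independently of the messages and the channel. Define
\begin{align*}
O=(A,Y_{1,A}),\qquad \varphi(\tau)=\tfrac1n I(X_1^n;O|W_1),\qquad U_i=\big(W_1,\,A\setminus\{i\},\,Y_{1,A\setminus\{i\}}\big),
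\end{align*}
and $U=U_Q$. Since $(W_1,X_1^n,O)$ is independent of $X_2^n$, the law of $(Q,U,X_1,X_2)$ factors as required in $\mathcal{R}$. Given these variables, the outputs follow the channel law.

The function $\varphi$ is a polynomial with $\varphi(0)=0$. Differentiating with respect to the inclusion probability of each index and summing, we get
\begin{align}
\varphi'(\tau)=\frac1n\sum_{i=1}^n I(X_{1,i};Y_{1,i}|U_i)=I(X_1;Y_1|Q)-I(U;Y_1|Q). \label{deriv}
\end{align}
We have $nR_2\leq I(X_1^n;Y_2^n|W_1)$. Hence, by (\ref{ceg}),
\begin{align}
n(R_2+R_3)&\leq I(X_1^n,X_2^n;Y_2^n|W_1)\notag\\
&\leq I(X_1^n,X_2^n;O|W_1)+I(X_1^n,X_2^n;Y_2^n|W_1,O)\notag\\
&\leq n\varphi(\tau)+nI(X_1,X_2;Y_2|U,Q). \label{g23}
\end{align}
The last step uses $H(Y_2^n|W_1,O)\leq\sum_iH(Y_{2,i}|U_i)$ and memorylessness. The same steps, starting from $nR_2\leq I(X_1^n;Y_2^n|W_1,X_2^n)$, give
\begin{align}
R_2\leq\varphi(\tau)+I(X_1;Y_2|U,X_2,Q). \label{g2}
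\end{align}
For receiver 1,
\begin{align}
R_1=\tfrac1nI(X_1^n;Y_1^n)-\varphi(1)\leq I(X_1;Y_1|Q)-\varphi(1). \label{g1}
\end{align}

Since $\int_0^1e^\tau(\varphi(\tau)+\varphi'(\tau))\,d\tau=e\varphi(1)$, we can fix $\tau$ with $\varphi(\tau)+\varphi'(\tau)\leq\frac{e}{e-1}\varphi(1)$. By (\ref{deriv}) and (\ref{g1}),
\begin{align*}
I(U;Y_1|Q)-\varphi(\tau)\geq I(X_1;Y_1|Q)-\frac{e}{e-1}\big(I(X_1;Y_1|Q)-R_1\big)\geq R_1',
\end{align*}
where the last step uses $I(X_1;Y_1|Q)\leq C_1$.

Let $U'$ be $U$ erased independently with probability $\lambda=\varphi(\tau)/I(U;Y_1|Q)\in[0,1)$. Then $I(U';Y_1|Q)\geq R_1'$. Replacing $U$ by $U'$ increases $I(X_1,X_2;Y_2|U,Q)$ by $\lambda I(U;Y_2|Q)$, and increases $I(X_1;Y_2|U,X_2,Q)$ by $\lambda I(U;Y_2|X_2,Q)$. By $Y_1\prec_o Y_2$, each increase is at least $\lambda I(U;Y_1|Q)=\varphi(\tau)$. In view of (\ref{g23}) and (\ref{g2}), the triple $(R_1',R_2,R_3)$ satisfies the inequalities of $\mathcal{R}$ with auxiliary $U'$.
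\end{IEEEproof}

\begin{remark}
The last paragraph of the proof is a form of the equivalence between rate splitting and plain superposition in \cite[Theorem 4]{LE}.
\end{remark}

\subsection{Proof of Theorem \ref{half}}
The order $Y_1\prec_o Y_2$ refers only to independent inputs. The following lemma shows that it still controls dependent inputs, at the cost of a factor of two.

\begin{lemma}
\label{joint}
If $Y_1\prec_o Y_2$, then every joint input law $p(x_1,x_2)$ satisfies
\begin{align*}
I(X_1;Y_2)\geq\tfrac12I(X_1;Y_1)-\Delta.
\end{align*}
\end{lemma}

\begin{IEEEproof}
See App. \ref{ProofJoint}. The idea is that about $d=2^{I(X_1;Y_2)}$ samples of $X_1$, each with its own conditional law of $X_2$, cover the output distribution of receiver 2. Two independent transmitters pick the same sample with probability $1/d$. This reduces the problem to independent inputs, and the cost $\log d$ is paid twice.
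\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{half}]
By (\ref{base}), it suffices to show $\sigma\geq R_1/2-\Delta$. Let $\tilde Y_i$ be $Y_{1,i}$ erased independently with probability $1/2$, and let $S_i=(W_2,Y_2^{i-1},\tilde Y_{i+1}^n)$. Replacing one output at a time gives
\begin{align*}
n\sigma-I(X_1^n;\tilde Y^n|W_2)&=\sum_{i=1}^n\big[I(X_1^n;Y_{2,i}|S_i)-I(X_1^n;\tilde Y_i|S_i)\big]\\
&\geq\sum_{i=1}^n\big[I(X_{1,i};Y_{2,i}|S_i)-\tfrac12I(X_{1,i};Y_{1,i}|S_i)\big]\geq-n\Delta.
\end{align*}
Here Lemma \ref{joint} is applied to the law of $(X_{1,i},X_{2,i})$ given each value of $S_i$. The outputs of receiver 1 are conditionally independent given $X_1^n$, so every set $A$ of indices satisfies
\begin{align*}
nR_1\leq I(X_1^n;Y_1^n|W_2)\leq I(X_1^n;Y_{1,A}|W_2)+I(X_1^n;Y_{1,A^c}|W_2).
\end{align*}
Averaging over a uniformly random $A$ gives $I(X_1^n;\tilde Y^n|W_2)\geq nR_1/2$, which completes the proof.
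\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{sumgap}]
Take a point of $\mathcal{C}$ with sum rate $C_\Sigma$. Theorem \ref{backoff} gives $\Gamma\leq R_1-R_1'$, so that $\Gamma\leq R_1$ and $(e-1)\Gamma\leq C_1-R_1$. Theorem \ref{half} gives $2\Gamma\leq R_1+2\Delta$. Eliminating $R_1$ yields the first two bounds.

For the third, the order implies $I(X_1;Y_1)\leq I(X_1;Y_2|X_2)$ for independent inputs. Thus (\ref{ceg}) also holds with the roles of the transmitters exchanged. For the triples (\ref{inforates}) this gives $nR_1\leq I(X_1^n;Y_2^n|X_2^n,W_2)$, and hence $R_1+R_2\leq I(X_1;Y_2|X_2,Q)\leq R_\Sigma$. Therefore $\Gamma\leq C_3$. The choice $U=X_1$ shows that $(C_1,0,C_3)\in\mathcal{R}$. We conclude that $(e+1)\Gamma\leq C_1+C_3\leq R_\Sigma$.
\end{IEEEproof}

\section{A Class of DM-BICs Attaining the Outer Bounds}
We now show that one family of channels meets both outer bounds to first order. For a large integer $m$, put
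\begin{align*}
\ell=m^2,\qquad k=\big\lfloor(1-1/m)^m\ell\big\rfloor,\qquad g=\lceil m^{3/2}\rceil.
\end{align*}
Thus $\ell=ek+O(m)$, and $g$ is of lower order than $k$ and $\ell$.

\begin{theorem}
\label{example}
For every sufficiently large $m$, there is a DM-BIC with $Y_1\prec_o Y_2$ and strong interference such that
\begin{align*}
C_1\leq k+\ell+2g,\qquad R_\Sigma\leq4k+3\ell+9g,\qquad(2k,\ 2k+2\ell,\ k+\ell)\in\mathcal{C}.
\end{align*}
Moreover, for every $p(x_2)$, the channel from $X_1$ to $Y_1$ is a stochastically degraded version of the channel from $X_1$ to $Y_2$.
\end{theorem}

\begin{corollary}
\label{sharp}
Let $\Gamma^*(c)$ be the supremum of $\Gamma$ over all DM-BICs with $Y_1\prec_o Y_2$, strong interference and $C_1\leq c$. As $c\to\infty$,
\begin{align*}
\frac{c}{e+1}-O(c^{3/4})\leq\Gamma^*(c)\leq\frac{c}{e+1}+O(\log c).
\end{align*}
Furthermore, the constant $e/(e-1)$ in Theorem \ref{backoff} cannot be decreased, and the constant $1/2$ in Theorem \ref{half} cannot be increased, even if an additive loss of $o(C_1)$ is allowed.
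\end{corollary}

\begin{IEEEproof}
The upper bound follows from Corollary \ref{sumgap}. The channel of Theorem \ref{example} has $\Gamma\geq k-9g$. For the largest $m$ with $k+\ell+2g\leq c$, we have $c=(e+1)k+O(g)$ and $g=O(c^{3/4})$. This gives the lower bound.

By Corollary \ref{sumgap}, this channel has $C_1\geq(e+1)\Gamma-2\Delta$. Hence $C_1=(e+1)k+O(g)$, and the triple $(R_1,R_2,R_3)$ of Theorem \ref{example} has $C_1-R_1=(e-1)k+O(g)$. If $(x,R_2,R_3)\in\mathcal{R}$, then $x\leq k+9g$, so $C_1-x\geq ek-O(g)$. If $(0,R_2+x,R_3)\in\mathcal{R}$, then $x\leq k+9g=R_1/2+9g$.
\end{IEEEproof}

\subsection{Construction}
Let $\mathcal{J}=\mathbb{Z}_m^m$, $M=|\mathcal{J}|=m^m$ and $\varepsilon=M^{-2}$. Let $\mathbb{F}$ be the field with $2^{k+g}$ elements, viewed also as a binary vector space.

\textit{Inputs}: Transmitter 2 sends $x_2=s\in\mathbb{F}_2^{m(k+\ell+3g)}$. Transmitter 1 sends $x_1=(u,w,i)$, where $i\in\mathbb{Z}_m$, $u=(u_j)_{j\in\mathcal{J}}$ with $u_j\in\mathbb{F}_2^k$, and $w=(a,b,c)$ with
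\begin{align*}
a=(a_{r,h})_{1\leq r\leq m,\,h\in\mathbb{Z}_m},\ \ a_{r,h}\in\mathbb{F}_2^m,\qquad b=(b_h)_{h\in\mathbb{Z}_m},\ \ b_h\in\mathbb{F}^2,\qquad c\in\mathbb{F}_2^{m(\ell+g)}.
\end{align*}
Thus $w$ has $m(2k+2\ell+3g)$ bits. We write $v=(u,w)$, and $\mathcal{V}$ for the set of all such pairs. Fix an ordering of $\mathcal{J}$ and an injection $\mathbb{F}_2^k\to\mathbb{F}$. Let $P_u$ be the polynomial over $\mathbb{F}$, of degree less than $M$, whose coefficients are the $u_j$.

\textit{Two functions of both inputs}: For a nonnegative measure $\mu$, let $|\mu|$ be its total mass. We use the following version of the existence of two-source extractors \cite{CG}.

\begin{lemma}
\label{extractor}
Let $N=2^{k+2g}$ and $L=2^{g/2}$. For large $m$, there are functions $J:\mathcal{V}\times\mathcal{X}_2\to\mathcal{J}$ and $T:\mathcal{V}\times\mathcal{X}_2\to\mathbb{F}$ with the following property. For every measure $\mu$ on $\mathcal{X}_2$ with $|\mu|\leq1$ and $\max_s\mu(s)\leq1/N$, the sets
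\begin{align*}
\mathcal{B}&=\big\{v:\ \mu\{s:J(v,s)=j\}>(|\mu|+\varepsilon)/M\ \text{ for some }j\in\mathcal{J}\big\},\\
\mathcal{B}_t&=\big\{v:\ \mu\{s:T(v,s)=t\}>2/|\mathbb{F}|\big\},\qquad t\in\mathbb{F},
\end{align*}
satisfy $|\mathcal{B}|\leq L$ and $|\mathcal{B}_t|\leq L|\mathbb{F}|$.
\end{lemma}

\begin{IEEEproof}
See App. \ref{ProofExtractor}.
\end{IEEEproof}

Fix such functions, and abbreviate $J=J(v,s)$ and $T=T(v,s)$.

\textit{Channel randomness}: In each channel use, and separately for each receiver, the channel draws $\Theta=(\mathbf{A},\mathbf{B},\mathbf{E},\mathbf{F},\mathbf{G},K)$ with independent uniform components. Here $K\in\mathcal{J}$, and the other components are binary matrices:
\begin{center}
\begin{tabular}{l|ccccc}
matrix & $\mathbf{A}$ & $\mathbf{B}$ & $\mathbf{E}$ & $\mathbf{F}$ & $\mathbf{G}$\\ \hline
acts on & $u$ & $w$ & $\mathbb{F}_2^k$ & $s$ & $s$\\
number of rows & $k+2g$ & $\ell+g$ & $\ell$ & $k+3g$ & $\ell$
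\end{tabular}
\end{center}
For $j=(j_1,\ldots,j_m)\in\mathcal{J}$, define
\begin{align*}
f_j(x_1)=(a_{1,i+j_1},\ldots,a_{m,i+j_m})+\mathbf{E}u_j\in\mathbb{F}_2^\ell.
\end{align*}

\textit{Outputs}: Receiver 1 is in one of four modes, chosen independently of everything else. With probability $\varepsilon$, its output is an erasure $*$. In the other three modes,
\begin{align*}
Y_1=\big(\mathbf{A},\ \mathbf{E},\ \mathbf{A}u,\ K,\ f_K(x_1)+Z\big).
\end{align*}
These three modes have probabilities $1-3\varepsilon$, $\varepsilon$ and $\varepsilon$. In the first, $Z=0$. In the second, $Z=\mathbf{E}\xi$ with $\xi$ uniform on $\mathbb{F}_2^k$. In the third, $Z$ is uniform on $\mathbb{F}_2^\ell$. The other receivers observe
\begin{align*}
Y_2&=\big(\Theta,\ i,\ \mathbf{A}u,\ \mathbf{B}w,\ \mathbf{F}s,\ f_K(x_1)+\mathbf{G}s,\ J,\ f_J(x_1),\ (T,P_u(T))+b_i,\ D\big),\\
Y_3&=\big(\mathbf{F},\ \mathbf{G},\ \mathbf{F}s,\ \mathbf{G}s\big).
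\end{align*}
Here $D$ is $x_1$ sent through an independent erasure channel that delivers it with probability $4\varepsilon$.

\begin{remark}
The gain comes from the difference between $f_K$ and $f_J$. Suppose that $(v,s)$ is held fixed while $i$ runs through $\mathbb{Z}_m$. Then $J$ is constant, and receiver 2 reads each entry of $a$ exactly once. Receiver 1 samples the entries with replacement, so a fraction of about $1/e$ of its dimensions is left free for $u$. In a single channel use with independent inputs, however, $J$ is nearly uniform unless $s$ or $v$ belongs to a short list. The other components of $Y_2$ let receiver 2 recognize the members of these lists.
\end{remark}

\subsection{Proof of Theorem \ref{example}}
The proof uses two lemmas, one for the order and one for the rates.

\begin{lemma}
\label{degraded}
For large $m$ and every law $\nu$ of $X_2$, there is a stochastic map from $\mathcal{Y}_2$ to $\mathcal{Y}_1$ that carries $\sum_s\nu(s)p(y_2|x_1,s)$ to $p(y_1|x_1)$ for every $x_1$.
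\end{lemma}

\begin{IEEEproof}
See App. \ref{ProofDegraded}.
\end{IEEEproof}

\begin{lemma}
\label{rates}
For large $m$, the triple $(2k,\ 2k+2\ell,\ k+\ell)$ belongs to $\mathcal{C}$.
\end{lemma}

\begin{IEEEproof}
See App. \ref{ProofRates}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{example}]
Lemma \ref{degraded} gives degradedness, and $Y_1\prec_o Y_2$ follows by data processing. Given $x_1$, receiver 2 can compute $f_K(x_1)$ and so obtain $(\mathbf{F},\mathbf{G},\mathbf{F}s,\mathbf{G}s)$, which has the conditional law of $Y_3$. Hence interference is strong.

Given $\Theta$ and the mode, which are independent of the input, $Y_1$ takes at most $2^{k+2g+\ell}$ values. This bounds $C_1$. For $Y_2$, condition on $\Theta$ and on whether $D$ is erased, and count the bits in the remaining components. For every input law and large $m$,
\begin{align}
I(X_1,X_2;Y_2)\leq4k+3\ell+8g+\log(mM)+4\varepsilon\log|\mathcal{X}_1|\leq4k+3\ell+9g, \label{count}
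\end{align}
since $\log|\mathcal{X}_1|=Mk+O(m^3)$. By (\ref{mac}), this bounds $R_\Sigma$. Lemma \ref{rates} completes the proof.
\end{IEEEproof}

\begin{remark}
Binning and partial decoding of the interference do not close the gap. The general inner bound of \cite[Theorem 1]{LE} and \cite[Theorem 1]{LE2} contains the constraint
\begin{align*}
R_1+R_2+R_3\leq\big[I(V_1;Y_1|U_1)-I(V_1;V_2|U_1)\big]+I(V_2,U_2;Y_2)+I(X_2;Y_3|U_2),
\end{align*}
where $Q$ is suppressed and $(U_1,V_1,V_2,X_1)$ is independent of $(U_2,X_2)$. The bracket is at most $I(X_1;Y_1|U_1,V_2)$, which is at most $I(X_1;Y_2|U_1,V_2,U_2)$ by the order. The last term is at most $I(X_2;Y_2|X_1,U_2)$ by strong interference. The right-hand side is therefore at most $I(X_1,X_2;Y_2)$, and (\ref{count}) applies to that inner bound as well.
\end{remark}

\section{Conclusion}
For interference-oblivious less noisy DM-BICs with strong interference, the superposition region of Liu and Erkip is not the capacity region in general, but it approximates that region within universal constants. Its worst-case loss in sum rate is asymptotic to $C_1/(e+1)$ as $C_1\to\infty$, and its back-off from $C_1$ is optimal up to the sharp factor $e/(e-1)$. The worst-case ratio $C_\Sigma/R_\Sigma$ is not determined here. Theorem \ref{example} and Corollary \ref{sumgap} place it between $(3e+5)/(3e+4)>1.08$ and $(e+2)/(e+1)<1.27$. Our examples have very large alphabets, and we do not know the largest gap for small alphabets or for small $C_1$.

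\appendices
\section{Proof of Lemma \ref{joint}}
\label{ProofJoint}
\begin{IEEEproof}
Mutual informations are in nats until the last line. Let $\mathsf{V}(y_1|x_1)=p(y_1|x_1)$. For a law $\nu$ on $\mathcal{X}_2$, let $\mathsf{W}_\nu(y_2|x_1)=\sum_{x_2}\nu(x_2)p(y_2|x_1,x_2)$.

\textit{Step 1: A consequence of the order.} For $\lambda>0$ and distributions $P,P'$ on the same set, define
\begin{align*}
\Psi_\lambda(P,P')=\sum_y\frac{\lambda P(y)P'(y)}{P(y)+\lambda P'(y)},
\end{align*}
with $0/0=0$. Each summand is nondecreasing and concave in each of its two arguments. If $\beta=1/(1+\lambda)$ and $P_\beta=\beta P+(1-\beta)P'$, direct expansion gives
\begin{align*}
\Psi_\lambda(P,P')=(1-\beta)\Big[1-\beta(1-\beta)\sum_y\frac{(P(y)-P'(y))^2}{P_\beta(y)}\Big].
\end{align*}
The sum on the right equals $-\frac{d^2}{d\beta^2}H(P_\beta)$. The order $Y_1\prec_o Y_2$ says that $P\mapsto H(P\mathsf{W}_\nu)-H(P\mathsf{V})$ is concave for every $\nu$. Hence, for all $\nu$, all $\lambda>0$ and all laws $P,P'$ on $\mathcal{X}_1$,
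\begin{align}
\Psi_\lambda(P\mathsf{W}_\nu,P'\mathsf{W}_\nu)\leq\Psi_\lambda(P\mathsf{V},P'\mathsf{V}). \label{psi}
\end{align}

\textit{Step 2: Sampling.} Let $(X_1,X_2,Y_1,Y_2)$ follow the given joint input law. Write $\nu_x$ for the law of $X_2$ given $X_1=x$, and $\pi(y|x)=\Pr(Y_2=y|X_1=x)$. Let $\imath=\ln\frac{p(Y_1|X_1)}{p(Y_1)}$ and
\begin{align*}
\gamma(t)=\mathbb{E}\,\frac{1}{1+e^{t-\imath}},\qquad\text{so that}\qquad\int_0^\infty\gamma(t)\,dt=\mathbb{E}\ln(1+e^{\imath})\geq I(X_1;Y_1).
\end{align*}
Let $X^{(1)},X^{(2)},\ldots$ be i.i.d. copies of $X_1$, independent of the variables above. Let $\kappa$ be the first index $h$ with $\pi(Y_2|X^{(h)})\geq\pi(Y_2|X_1)$. We claim that every integer $d$ with $0\leq d<e^{t/2}$ satisfies
\begin{align}
\gamma(t)\leq2de^{-t/2}+\Pr(\kappa>d). \label{gamma}
\end{align}

This is clear for $d=0$. For $d\geq1$, put $\lambda=e^t$ and $\eta=de^{-t/2}<1$. Let $P$ be the point mass at $X_1$, let $P'$ be the empirical law of $X^{(1)},\ldots,X^{(d)}$, and let
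\begin{align*}
\nu=(1-\eta)\nu_{X_1}+\frac{\eta}{d}\sum_{h=1}^d\nu_{X^{(h)}}.
\end{align*}
Inequality (\ref{psi}) holds for each realization of $(P,P',\nu)$. Given $X_1$, the mean of $P'\mathsf{V}$ is the law of $Y_1$. By concavity,
\begin{align*}
\mathbb{E}\,\Psi_\lambda(P\mathsf{V},P'\mathsf{V})\leq1-\gamma(t).
\end{align*}
At receiver 2 we have
\begin{align*}
P\mathsf{W}_\nu(y)\geq(1-\eta)\pi(y|X_1),\qquad\lambda P'\mathsf{W}_\nu(y)\geq\frac{\lambda\eta}{d^2}\sum_{h=1}^d\pi(y|X^{(h)})=\frac1\eta\sum_{h=1}^d\pi(y|X^{(h)}).
\end{align*}
If $\max_{h\leq d}\pi(y|X^{(h)})\geq\pi(y|X_1)$, the summand of $\Psi_\lambda(P\mathsf{W}_\nu,P'\mathsf{W}_\nu)$ at $y$ is therefore at least $\frac{1-\eta}{1+\eta}\pi(y|X_1)$. Summing over $y$ and taking expectations, we get
\begin{align*}
1-\gamma(t)\geq\frac{1-\eta}{1+\eta}\Pr(\kappa\leq d)\geq1-2\eta-\Pr(\kappa>d),
\end{align*}
which proves (\ref{gamma}).

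Fix $\delta\in(0,1)$ and use (\ref{gamma}) with $d=\lfloor\delta e^{(1-\delta)t/2}\rfloor$. Then $\kappa>d$ exactly when $t<\frac{2}{1-\delta}\ln(\kappa/\delta)$. Integrating over $t\geq0$ gives
\begin{align}
I(X_1;Y_1)\leq4+\frac{2}{1-\delta}\Big(\mathbb{E}\ln\kappa+\ln\frac1\delta\Big). \label{int}
\end{align}

\textit{Step 3: The size of $\kappa$.} Let $\alpha(x,y)=\Pr\big(\pi(y|X^{(1)})\geq\pi(y|x)\big)$. Given $(X_1,Y_2)$, the index $\kappa$ is geometric with mean $1/\alpha(X_1,Y_2)$. Hence $\mathbb{E}\ln\kappa\leq\mathbb{E}\ln(1/\alpha(X_1,Y_2))$.

For fixed $y$, the definition of $\alpha$ gives $\Pr(\alpha(X^{(2)},y)\leq z)\leq z$ for all $z\in[0,1]$. Under the product of the marginals of $X_1$ and $Y_2$, the mean of $\alpha^{-(1-\delta)}$ is thus at most $\int_0^1z^{\delta-1}dz=1/\delta$. The variational inequality $\mathbb{E}_P\psi\leq D(P\|P')+\ln\mathbb{E}_{P'}e^\psi$, with $\psi=(1-\delta)\ln(1/\alpha)$, now gives
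\begin{align*}
(1-\delta)\,\mathbb{E}\ln\kappa\leq I(X_1;Y_2)+\ln\frac1\delta.
\end{align*}
Substitute this in (\ref{int}) and multiply by $(1-\delta)^2$ to obtain
\begin{align*}
(1-2\delta)I(X_1;Y_1)\leq2I(X_1;Y_2)+4\ln\frac1\delta+4.
\end{align*}
For $\delta=1/(2+C_1)$ we have $2\delta I(X_1;Y_1)\leq2$. In bits, therefore, $I(X_1;Y_1)\leq2I(X_1;Y_2)+4\log(2+C_1)+6\log e\leq2I(X_1;Y_2)+2\Delta$.
\end{IEEEproof}

\section{Proof of Lemma \ref{extractor}}
\label{ProofExtractor}
\begin{IEEEproof}
Let $\mathcal{T}$ be a set of size $d$, let $0<\delta\leq1$, and let $\Lambda$ be the least integer greater than $3d\delta^{-2}\ln(2d|\mathcal{V}||\mathcal{X}_2|)$. Choose $\Phi:\mathcal{V}\times\mathcal{X}_2\to\mathcal{T}$ uniformly at random.

Fix $t\in\mathcal{T}$ and sets $A\subseteq\mathcal{V}$, $B\subseteq\mathcal{X}_2$ with $|A|=\Lambda$ and $|B|\leq\Lambda$. The number of points of $A\times B$ at which $\Phi=t$ is binomial, with mean $\Lambda|B|/d\leq\Lambda^2/d$. By Bernstein's inequality, it exceeds its mean by more than $\delta\Lambda^2/d$ with probability at most $\exp(-\delta^2\Lambda^2/(3d))$. There are at most $(2d|\mathcal{V}||\mathcal{X}_2|)^\Lambda$ choices of $(t,A,B)$, so some $\Phi$ avoids all these events. For this $\Phi$, every $t$ and every $A$ of size $\Lambda$ satisfy
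\begin{align}
\sum_{v\in A}\mu\{s:\Phi(v,s)=t\}\leq\Lambda\,\frac{|\mu|+\delta}{d} \label{ext}
\end{align}
whenever $\mu(s)=1\{s\in B\}/\Lambda$ with $|B|\leq\Lambda$.

These measures are the vertices of the polytope $\{\mu:0\leq\mu\leq1/\Lambda,\ |\mu|\leq1\}$. Since (\ref{ext}) is affine in $\mu$, it holds on the whole polytope. For each $\mu$ in the polytope and each $t$, it follows that fewer than $\Lambda$ elements $v$ have $\mu\{s:\Phi(v,s)=t\}>(|\mu|+\delta)/d$.

We obtain $J$ from $(d,\delta)=(M,\varepsilon)$ and $T$ from $(d,\delta)=(|\mathbb{F}|,1)$. The corresponding values of $\Lambda$ are $\Lambda_1=2^{O(m\log m)}$ and $\Lambda_2=|\mathbb{F}|2^{O(m\log m)}$. Since $m\log m=o(g)$, both are at most $N$ for large $m$. For the same reason, $|\mathcal{B}|\leq M\Lambda_1\leq L$ and $|\mathcal{B}_t|\leq\Lambda_2\leq L|\mathbb{F}|$.
\end{IEEEproof}

\section{Proof of Lemma \ref{degraded}}
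\label{ProofDegraded}
\begin{IEEEproof}
Fix $\nu$. Let $\mathcal{H}=\{s:\nu(s)>1/N\}$, so that $|\mathcal{H}|\leq N$. Let $\mu$ be the restriction of $\nu$ to the complement of $\mathcal{H}$, and let $\mathcal{B}$ and $\mathcal{B}_t$ be the sets of Lemma \ref{extractor}. These lists depend only on $\nu$. We first simulate $Y_1$ approximately without using $D$, and then use $D$ to make the simulation exact.

\textit{Approximate simulation}: Call $v'=(u',w')\in\mathcal{V}$ {\em consistent} if $\mathbf{A}u'=\mathbf{A}u$ and $\mathbf{B}w'=\mathbf{B}w$. This can be tested from $Y_2$, and the true $v$ is always consistent. The following procedure returns either $*$ or a pair $(j,y)$. In the second case the simulated output is $(\mathbf{A},\mathbf{E},\mathbf{A}u,j,y)$.
\begin{enumerate}
\item Find all $s'\in\mathcal{H}$ with $\mathbf{F}s'=\mathbf{F}s$. If there are several, return $*$. If there is exactly one, return $\big(K,\,(f_K(x_1)+\mathbf{G}s)+\mathbf{G}s'\big)$. If there is none, continue.
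\item If no element of $\mathcal{B}$ is consistent, return $(J,f_J(x_1))$. If several are, return $*$. Otherwise, continue.
\item Let $v'=(u',w')$, with $w'=(a',b',c')$, be the consistent element of $\mathcal{B}$. Compute $(t,z)=\big((T,P_u(T))+b_i\big)+b_i'$. If $z=P_{u'}(t)$ and no element of $\mathcal{B}_t\setminus\{v'\}$ is consistent, return $(K,f_K(v',i))$. Otherwise, return $*$.
\end{enumerate}
Steps 2 and 3 are reached only if $s\notin\mathcal{H}$. None of the tests involves $K$ or $\mathbf{G}$.

\textit{Probability of each pair}: Fix $x_1=(v,i)$, draw $s$ from $\nu$, and condition on $(\mathbf{A},\mathbf{E})$. A pair can be returned in four ways.

\textit{Case 1: Step 1 with $s'=s$, step 2, or step 3 with $v'=v$.} The pair has the form $(j,f_j(x_1))$. Step 1 contributes at most $(1-|\mu|)/M$ for each $j$. If $v\notin\mathcal{B}$, step 3 contributes nothing, and step 2 contributes at most $(|\mu|+\varepsilon)/M$. If $v\in\mathcal{B}$, step 2 contributes nothing, and step 3 contributes at most $|\mu|/M$. The total is at most $(1+\varepsilon)/M$ for each $j$.

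\textit{Case 2: Step 1 with $s'\neq s$.} This has probability at most $N2^{-(k+3g)}=2^{-g}$. The vector $\mathbf{G}(s+s')$ is then uniform and independent of $K$. Each pair receives probability at most $2^{-g}2^{-\ell}/M$.

\textit{Case 3: Step 3 with $w'\neq w$.} This requires $\mathbf{B}w'=\mathbf{B}w$ for one of at most $L$ fixed vectors $w'\neq w$. Since $K$ is uniform and independent of this event, each pair receives probability at most $L2^{-g}2^{-\ell}/M$.

\textit{Case 4: Step 3 with $w'=w$ and $u'\neq u$.} Here $t=T$ and $P_{u'}(T)=P_u(T)$. So $T$ lies in a fixed set of at most $LM$ elements, namely the roots of the nonzero polynomials $P_{u'}-P_u$ with $(u',w)\in\mathcal{B}$. Also $v\notin\mathcal{B}_T$, because $v$ is consistent and differs from $v'$. By the definition of $\mathcal{B}_t$, this case has probability at most $2LM/|\mathbb{F}|$. The returned pair is $\big(K,\,f_K(x_1)+\mathbf{E}(u_K+u_K')\big)$. Hence only pairs with $y\in f_j(x_1)+\operatorname{im}\mathbf{E}$ occur, and each receives probability at most $2LM2^{-g}2^{-k}/M$.

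For large $m$, both $2LM2^{-g}$ and $(1+2L)2^{-g}$ are at most $\varepsilon$. The conditional probability of returning $(j,y)$ is then at most
\begin{align}
\frac1M\Big[(1+\varepsilon)1\{y=f_j(x_1)\}+\varepsilon2^{-k}1\{y\in f_j(x_1)+\operatorname{im}\mathbf{E}\}+\varepsilon2^{-\ell}\Big]. \label{dom}
\end{align}
At receiver 1, the conditional probability of $(j,y)$ given $(\mathbf{A},\mathbf{E})$ is at least the expression (\ref{dom}) with $1+\varepsilon$ replaced by $1-3\varepsilon$.

\textit{Probability of an erasure}: Now average over $(\mathbf{A},\mathbf{E})$ as well. Step 1 returns $*$ with probability at most $2^{-g}$. Steps 2 and 3 can return $*$ only if some element of $(\mathcal{B}\cup\mathcal{B}_T)\setminus\{v\}$ is consistent. Indeed, if there is none, then either $v\notin\mathcal{B}$ and step 2 returns a pair, or $v'=v$, $t=T$ and both tests of step 3 succeed.

The value $T$ is independent of $(\mathbf{A},\mathbf{B})$. For large $m$, each $v'\neq v$ is consistent with probability at most $2^{-(k+2g)}$. The procedure therefore returns $*$ with probability at most
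\begin{align*}
2^{-g}+L(1+|\mathbb{F}|)2^{-(k+2g)}\leq(1+2L)2^{-g}\leq\varepsilon=\Pr(Y_1=*).
\end{align*}

\textit{Exact simulation}: Let $\tilde p(y_1|x_1)$ be the law of the simulated output. Since $(1-4\varepsilon)(1+\varepsilon)\leq1-3\varepsilon$, we have shown that $(1-4\varepsilon)\tilde p(y_1|x_1)\leq p(y_1|x_1)$ for all $x_1$ and $y_1$. If $D$ is erased, run the procedure. If $D=x_1$, draw the output from the probability distribution
\begin{align*}
\frac{p(\cdot|x_1)-(1-4\varepsilon)\tilde p(\cdot|x_1)}{4\varepsilon}.
\end{align*}
The resulting output has law exactly $p(\cdot|x_1)$.
\end{IEEEproof}

\section{Proof of Lemma \ref{rates}}
\label{ProofRates}
\begin{IEEEproof}

\textit{Encoding and decoding}: Group the channel uses into blocks of length $m$, and index the uses of a block by $i\in\mathbb{Z}_m$. In use $i$ of a block, the transmitters send $(u,w,i)$ and $s$, where $u,w,s$ stay fixed during the block. Across blocks, encode $W_1,W_2,W_3$ into sequences of symbols $u,w,s$, using three independent random codebooks with i.i.d. uniform entries. Each receiver decodes its own codeword and treats the other two as noise. The standard random coding argument shows that
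\begin{align*}
\tfrac1m\big(I(u;Y_1^m),\ I(w;Y_2^m),\ I(s;Y_3^m)\big)\in\mathcal{C},
\end{align*}
where $u,w,s$ are independent and uniform. Below, a subscript $i$ on a matrix or on $K$ refers to use $i$.

A uniformly random binary matrix with $d$ rows and at least $d$ columns has expected rank at least $d-1$. This follows from Jensen's inequality, since its left kernel has expected size less than 2. We use this fact at each receiver.

\textit{At receiver $Y_3$}: The matrices $\mathbf{F}_i,\mathbf{G}_i$ together form a uniformly random square matrix. Hence $I(s;Y_3^m)\geq m(k+\ell+3g)-1\geq m(k+\ell)$.

\textit{At receiver $Y_2$}: The values $J$ and $T$ are constant during the block. Suppose that the receiver is also given $(u_J,T,P_u(T))$, which has $3k+2g$ bits. It can then compute $a_{r,i+J_r}$ and $b_i$ for all $r$ and $i$, that is, all of $a$ and $b$. The vectors $\mathbf{B}_iw$ then give the image of $c$ under a uniformly random square matrix, which leaves at most one bit of conditional entropy. Hence, for large $m$,
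\begin{align*}
I(w;Y_2^m)\geq m(2k+2\ell+3g)-(3k+2g)-1\geq m(2k+2\ell).
\end{align*}

\textit{At receiver $Y_1$}: For each $r$, partition the uses $i\in\mathbb{Z}_m$ into classes according to the label $i+K_{i,r}$. All these labels are independent and uniform on $\mathbb{Z}_m$. Let $n_{i,r}$ be the size of the class of $i$ in partition $r$, and put
\begin{align*}
\beta_i=m\sum_{r=1}^m\Big(1-\frac{1}{n_{i,r}}\Big).
\end{align*}
The sum $\sum_i1/n_{i,r}$ is the number of nonempty classes, whose mean is $m(1-(1-1/m)^m)$. By symmetry, $\mathbb{E}\beta_i=(1-1/m)^m\ell\geq k$. The terms of $\beta_i$ are independent and lie in $[0,m]$, so $\operatorname{Var}\beta_i\leq m^3/4$. Therefore
\begin{align}
\mathbb{E}[k-\beta_i]^+\leq g/2. \label{beta}
\end{align}

View a vector in $\mathbb{F}_2^\ell$ as $m$ segments of $m$ bits. Let $\mathcal{A}\subseteq(\mathbb{F}_2^\ell)^m$ be the subspace of sequences $(y_i)$ such that, for each $r$, the $r$th segment of $y_i$ is constant on each class of partition $r$. The contribution of $a$ to the sequence $\big(f_{K_i}(u,w,i)\big)_i$ lies in $\mathcal{A}$. Let $\mathcal{N}$ be the kernel of the linear map
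\begin{align*}
(z_i)_i\in(\mathbb{F}_2^k)^m\ \longmapsto\ (\mathbf{E}_iz_i)_i\bmod\mathcal{A}.
\end{align*}

To bound $\dim\mathcal{N}$, condition on $(K_i)$ and fix $(z_i)$ with $\{i:z_i\neq0\}=S$. The sequence $(\mathbf{E}_iz_i)_i$ is uniform on the space of sequences supported on $S$, which has dimension $\ell|S|$. The intersection of this space with $\mathcal{A}$ has dimension
\begin{align*}
m\sum_{r=1}^m\#\{\text{nonempty classes of partition $r$ contained in }S\}\leq m\sum_{r=1}^m\sum_{i\in S}\frac{1}{n_{i,r}}=\ell|S|-\sum_{i\in S}\beta_i.
\end{align*}
So $(z_i)\in\mathcal{N}$ with probability at most $2^{-\sum_{i\in S}\beta_i}$. Summing over $(z_i)$ shows that the conditional mean of $|\mathcal{N}|$ is at most $\prod_i(1+2^{k-\beta_i})$. By Jensen's inequality and (\ref{beta}),
\begin{align}
\mathbb{E}\dim\mathcal{N}\leq\sum_i\mathbb{E}\big(1+[k-\beta_i]^+\big)\leq m(1+g/2). \label{ker}
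\end{align}

Let $\Omega$ be the event that the $K_i$ are distinct and that all $m$ outputs are in the mode of probability $1-3\varepsilon$. It is independent of the inputs and of the matrices, and $\Pr(\Omega^c)\leq m^2/M+3m\varepsilon$. On $\Omega$, receiver 1 knows all $\mathbf{A}_i,\mathbf{E}_i,K_i$ and can compute two linear functions of $u$:
\begin{align*}
(\mathbf{E}_iu_{K_i})_i\bmod\mathcal{A}\qquad\text{and}\qquad(\mathbf{A}_iu)_i.
\end{align*}
The first has rank $mk-\dim\mathcal{N}$. Its kernel is independent of the $\mathbf{A}_i$ and has dimension at least $(M-m)k\geq m(k+2g)$. The second function, restricted to this kernel, thus has expected rank at least $m(k+2g)-1$.

Since $u$ is uniform, $I(u;Y_1^m|\Omega)$ is at least the conditional mean of the sum of these two ranks. Revealing whether $\Omega$ occurs costs at most one bit. By (\ref{ker}), for large $m$,
\begin{align*}
I(u;Y_1^m)\geq\Pr(\Omega)\,(2mk+2mg-1)-m(1+g/2)-1\geq2mk.
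\end{align*}
\end{IEEEproof}

\end{document}
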